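\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Coro}[Thm]{Corollary}
\newtheorem{Asm}[Thm]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\tb}{\widetilde{\beta}}
\newcommand{\hr}{\widehat{\rho}}
\newcommand{\ha}{\widehat{\alpha}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\aDT}{\alpha_{\mathrm{DT}}}

\title{\bf Worst-Case Privacy at Typical-Case Sensitivity for the High-Dimensional Huber LASSO under Gaussian Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
High-dimensional asymptotics describe how far an estimator moves when one record is removed from a typical dataset. Differential privacy requires a bound for every dataset. We show that, for output perturbation, the typical-case constant can be attained in the worst case.

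We consider linear regression with i.i.d.\ Gaussian design and noise, $n/p\to\alpha$, and convex M-estimators with an even $\tau$-Lipschitz loss and a separable penalty. We assume a smoothness condition and solvability of the state evolution equations, and verify both for the Huber LASSO without a ridge term. The estimator can be changed on an event of vanishing probability so that its sensitivity over \emph{all} datasets is at most $2\tau\sqrt{\chi}+o(1)$, where $\chi$ is given by state evolution. Adding Gaussian noise of variance $\sigma_\eta^2$ then gives Gaussian differential privacy with parameter $2\tau\sqrt\chi/\sigma_\eta+o(1)$. No mechanism with asymptotically the same output has a smaller parameter.

For the suitably tuned Huber LASSO, the private prediction error is consequently proportional to the observation noise variance everywhere above the Donoho--Tanner threshold, at every fixed privacy level. The construction is not computationally efficient. A variant gives approximate differential privacy with the same constant, up to any fixed slack, using polynomially many fits for each fixed $\delta>0$.
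\end{abstract}

\section{Introduction}

Differential privacy (DP) limits the effect of one record on a released statistic, whatever the other records are \cite{DMNS}. The simplest way to obtain it is output perturbation, which adds noise in proportion to the largest change that one replacement can cause. For regression this largest change is usually controlled by a ridge penalty \cite{CMS}. An $\ell_1$ penalty provides no such control.

Sakata and Tanzawa \cite{ST} took another route for the LASSO in the regime $n/p\to\alpha$. They argued that worst-case guarantees are dominated by datasets that essentially never occur, and they used approximate message passing (AMP) to evaluate an on-average Kullback--Leibler (KL) divergence instead. This yields explicit privacy--accuracy curves. The protection, however, holds only on average and only if the data follow the model.

This leaves a basic question. How much accuracy is really gained by giving up the worst case? One might expect a substantial gain even near a typical dataset. An adversarial record can be aligned with the softest direction of the Hessian, while a random record sees only an average over the spectrum.

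We answer the question exactly for output perturbation. Neither atypical datasets nor adversarial directions cost anything in the limit. Deleting one record from a typical dataset moves the estimator by at most about $\tau\sqrt\chi$, where $\sqrt\chi$ is the root-mean-square eigenvalue of the inverse Hessian. We construct an estimator that agrees with the original one on typical data and moves by at most about twice this amount under any replacement in any dataset. The factor two is necessary.

The reason is geometric. In high dimension the influences of different records are nearly orthogonal, so changing $k$ records moves the estimator by order $\sqrt{k}$ rather than $k$. The square root of the Hamming distance is a Hilbert metric, and Lipschitz maps between Hilbert spaces extend without loss. The sharp constant is available only for $k\ll n$, so we need a local form of this extension principle.

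\subsection{Related Works}

\paragraph{Private estimation in the proportional regime.}
Dwork, Tankala and Zhang \cite{DTZ} computed the exact error of output and objective perturbation for ridge-regularized Huber and logistic regression. Their privacy calibration uses the worst-case bounds supplied by the ridge term. The analyses in \cite{ST,TS} treat the LASSO by AMP and replica calculations, with a component-wise form of the on-average KL privacy of \cite{WLF}. Our calibration is worst-case, needs no ridge term, and has the optimal constant.

\paragraph{Extension from well-behaved datasets.}
A pure DP mechanism defined on a subset of datasets can be extended at twice the privacy parameter \cite{BCSZ}. For vector-valued statistics, extension without loss of sensitivity is impossible in general \cite{RS}. Methods descended from propose-test-release \cite{DL} calibrate noise to the effect of deletions, at the cost of a factor of order $\log(1/\delta)/\varepsilon_{\rm DP}$ \cite{KL,Ghazi}, or of a constant for real-valued statistics \cite{LRSS}. Such losses matter in the proportional regime, where the error itself is a constant.

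Lossless extension of globally $\frac12$-H\"older maps into Hilbert space is classical \cite{Minty}. The Euclidean case of our variational problem is closely related to explicit formulas for Kirszbraun's theorem \cite{ALM}. We add a dimension-free localization and a version for the KL divergence.

\paragraph{High-dimensional analysis via AMP and leave-one-out methods.}
The state evolution description of convex M-estimators is well established \cite{BM,DM,TAH}. The effect of one deletion has been studied through leave-one-out expansions and derivative formulas \cite{EK,BS}, including its limiting distribution \cite{Cui} and nonsmooth penalties \cite{Auddy,Lin}. We need the sharp constant simultaneously for all deletions of up to a small constant fraction of the records.

\subsection{Our contribution}

The regression results concern the Gaussian model and the estimators of Section~\ref{sec:setting}, under Assumption~\ref{asm:SE}. The model is used to evaluate accuracy. The DP guarantees hold for all inputs.

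\begin{itemize}
\item \textbf{Exact worst-case privacy:} For Lipschitz losses, we determine the smallest Gaussian DP parameter among all mechanisms asymptotically equivalent to output perturbation (Theorem~\ref{thm:main}). For fixed $\delta>0$, approximate DP at any larger parameter needs only polynomially many fits (Theorem~\ref{thm:poly}).

\item \textbf{Local extension with arbitrarily small loss:} Suppose a squared distance or a KL divergence grows at most linearly in the Hamming distance between nearby members of a set of datasets. Then it can be controlled on all datasets with almost the same constant (Theorem~\ref{thm:ext}). This result involves no statistical model.

\item \textbf{Uniform response to deletions:} The influence vectors of every small fraction of the records are nearly orthogonal, with explicit lengths (Theorem~\ref{thm:resp}). This also shows that the formula for output perturbation in \cite{ST} understates the on-average KL divergence.

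\item \textbf{Trade-off for the Huber LASSO:} We obtain a closed-form privacy--accuracy curve under DP. With tuning that depends on the model, the ratio of prediction error to noise variance stays bounded above the Donoho--Tanner threshold (Corollary~\ref{cor:DT}).
\end{itemize}

\section{Problem setting}\label{sec:setting}

\subsection{Private M-Estimation via Output Perturbation}

A dataset is $\D=((x_i,y_i))_{i\le n}\in(\R^p\times\R)^n$. Let $d(\D,\D')$ be the number of indices at which two datasets differ. They are \emph{neighbors} if $d(\D,\D')\le1$. For $A\subseteq[n]$ define
\begin{equation}\label{eq:est}
\hb_A(\D)=\mathop{\rm argmin}_{\beta\in\R^p}\Big\{\sum_{i\in A}\ell(y_i-x_i^\top\beta)+\sum_{j=1}^pR(\beta_j)\Big\},\qquad \hb=\hb_{[n]}.
\end{equation}
We take the minimizer of least norm, or $0$ if there is none. Output perturbation releases $\hb+\eta$, with $\eta\sim{\cal N}(0,\sigma_\eta^2I_p)$ independent of the data and the signal.

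\paragraph{Setting L (Loss and penalty)}
\begin{enumerate}
\item The loss $\ell$ is convex and even, $\psi=\ell'$ is $1$-Lipschitz, and $\tau=\sup\psi\in(0,\infty]$.
\item The penalty $R:\R\to\R$ is convex and minimized at $0$.
\item The maps $\psi$ and $\pi={\rm prox}_R$ are continuously differentiable outside finite sets. Here ${\rm prox}_g(h)={\rm argmin}_b\{(b-h)^2/2+g(b)\}$.
\end{enumerate}
The \emph{Huber LASSO} has $\psi(r)=\max(-\tau,\min(r,\tau))$ with $\tau<\infty$, and $R(b)=\lambda|b|$ with $\lambda>0$. The ordinary LASSO is the case $\tau=\infty$.

\subsection{Assumptions on the data}

\paragraph{Setting D (Data model)}
We have $y=X\beta^{(0)}+\xi$, where $X$ has rows $x_i^\top$, and $n/p\to\alpha\in(0,\infty)$. The following are mutually independent.
\begin{enumerate}
\item The entries of $X$, which are i.i.d.\ ${\cal N}(0,1/p)$.
\item The entries of $\beta^{(0)}$, which are i.i.d.\ copies of a variable $\beta_0$ with $\EE\beta_0^2<\infty$. We put $\rho=\PP(\beta_0\ne0)$.
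\item The entries of $\xi$, which are i.i.d.\ ${\cal N}(0,\sigma_\xi^2)$ with $\sigma_\xi>0$.
\end{enumerate}
We write ``w.h.p.'' for ``with probability tending to one''. Norms are Euclidean or operator norms unless marked as Frobenius norms. The matrix $X_B$ consists of the rows indexed by $B$, and $B^c=[n]\setminus B$. The variable $Z$ is standard normal, with distribution function $\Phi$. Constants $c,C>0$ depend only on the parameters of Settings D and L.

\subsection{Evaluation Criteria: Accuracy and Privacy}

\paragraph{(1) Prediction accuracy.}
The generalization error of a mechanism $M$ is
\[
E_{\rm gen}=\sigma_\xi^2+p^{-1}\EE\|M(\D)-\beta^{(0)}\|^2.
\]

\paragraph{(2) Worst-case privacy.}
A mechanism is \emph{$\mu$-GDP} if, for all neighbors, testing $M(\D)$ against $M(\D')$ is at least as hard as testing ${\cal N}(0,1)$ against ${\cal N}(\mu,1)$ \cite{DRS}. In particular, the two error probabilities of any test have average at least $\Phi(-\mu/2)$. Such a mechanism is $(\varepsilon_{\rm DP},\delta)$-DP whenever this pair of Gaussians is.

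The \emph{sensitivity} of a map $F$ is the supremum of $\|F(\D)-F(\D')\|$ over all neighbors. If it is at most $\mu\sigma_\eta$, then $F+\eta$ is $\mu$-GDP.

\paragraph{(3) On-average privacy.}
Let $\D_i'$ be $\D$ with record $i$ redrawn from the model with the same $\beta^{(0)}$. As in \cite{WLF,ST}, put
\[
{\rm OnAvgKL}(M)=\frac1n\sum_{i=1}^n\EE\,\KL\big(M(\D)\,\|\,M(\D_i')\big).
\]

\section{State Evolution and the Response to Deletions}

\subsection{Fixed point of state evolution}

For positive $E,V,\Sigma,s$, let $\MM={\rm prox}_{\Sigma R}$ and $\Psi=\psi\circ{\rm prox}_{V\ell}$, and put
\[
\mathsf m=\beta_0+\Sigma sZ,\qquad \mathsf e=\sqrt E\,Z,\qquad \mathsf r={\rm prox}_{V\ell}(\mathsf e),
\]
with $Z$ independent of $\beta_0$.

\begin{Asm}\label{asm:SE}
There are positive $E,V,\Sigma,s$ such that
\begin{equation}\label{eq:SE}
\begin{aligned}
E&=\sigma_\xi^2+\EE(\MM(\mathsf m)-\beta_0)^2, &\qquad V&=\Sigma\,\EE\,\MM'(\mathsf m),\\
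s^2&=\alpha\,\EE\,\Psi(\mathsf e)^2, & \Sigma^{-1}&=\alpha\,\EE\,\Psi'(\mathsf e).
\end{aligned}
\end{equation}
\end{Asm}

Fix a solution and define the \emph{susceptibility}
\begin{equation}\label{eq:chi}
\chi=\frac{\chi_1}{1-\chi_1\chi_2},\qquad \chi_1=\Sigma^2\,\EE\,\MM'(\mathsf m)^2,\qquad \chi_2=\alpha\,\EE\,\Psi'(\mathsf e)^2 .
\end{equation}
The inequality $\chi_1\chi_2<1$ is the local stability condition of AMP.

\begin{Prop}\label{prop:SE}
In Settings D and L, every positive solution of \eqref{eq:SE} has $0<\chi_1\chi_2<1$. Assumption~\ref{asm:SE} holds for the Huber LASSO with any $\lambda,\tau\in(0,\infty)$, for the ordinary LASSO, and whenever $\tau<\infty$ and $R$ is strongly convex.
\end{Prop}

For the Huber LASSO and the ordinary LASSO, let
\[
\hr=\PP(|\mathsf m|>\lambda\Sigma),\qquad \ha=\alpha\,\PP(|\mathsf r|<\tau).
\]
These are the state evolution values of the numbers of active coefficients and of unclipped residuals, divided by $p$. Then $\Sigma=1/(\ha-\hr)$, $V=\hr/(\ha-\hr)$, $\chi_1\chi_2=\hr/\ha$, and
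\begin{equation}\label{eq:chiL}
\chi=\frac{\hr\,\ha}{(\ha-\hr)^3}.
\end{equation}

\subsection{Uniform linear response}

\begin{Thm}[Response to deletions]\label{thm:resp}
Assume Settings D and L and Assumption~\ref{asm:SE}. There are $p\times p$ matrices $J_B$, depending only on the records in $B$, with $\|J_B\|\le C$ and $v^\top J_Bv\ge0$ for all $v$, that have the following property. For every $\epsilon>0$ there is $t>0$ such that w.h.p., simultaneously for all $B\subseteq A\subseteq[n]$ with $|B^c|\le tn$:
\begin{enumerate}
\item[(i)] the minimizer in \eqref{eq:est} exists and is unique;
\item[(ii)] all $|B^c|$ singular values of $J_BX_{B^c}^\top$ are within $\epsilon$ of $\sqrt\chi$;
\item[(iii)] with $u\in\R^{B^c}$ given by $u_i=\psi(y_i-x_i^\top\hb_A)\,\mathbb I(i\in A)$,
\[
\|\hb_A-\hb_B-J_BX_{B^c}^\top u\|\le\epsilon\|u\|.
\]
\end{enumerate}
Moreover, in probability, $\|\hb-\beta^{(0)}\|^2/p\to E-\sigma_\xi^2$ and the empirical law of $y-X\hb$ converges to the law of $\mathsf r$.
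\end{Thm}

Thus deleting any $k\le tn$ records moves $\hb$ by at most $\tau(\sqrt\chi+2\epsilon)\sqrt k$. The last sentence of the theorem is the usual state evolution limit. We rederive it because the proof of (i)--(iii) uses the same argument.

\section{Extension from Typical Datasets to All Datasets}

Theorem~\ref{thm:resp} says nothing about atypical datasets or adversarial records. The next theorem handles both. Write $\KL_{\rm s}(\nu,\nu')=\frac12\{\KL(\nu\|\nu')+\KL(\nu'\|\nu)\}$.

\begin{Thm}[Local extension]\label{thm:ext}
Let $G$ be a nonempty finite set of datasets. Let $\kappa,\Lambda>0$ and $0<\epsilon\le1/2$, let $m\ge2$ be an integer, and let $K\ge784m/\epsilon^2$.
\begin{enumerate}
\item[(a)] Suppose that vectors $(f_a)_{a\in G}$ in $\R^p$ satisfy $\|f_a\|\le\Lambda$ and
\[
\|f_a-f_b\|^2\le\kappa\,d(a,b)\quad\text{whenever }d(a,b)\le K.
\]
Then there is a measurable map $F$ on all datasets with $F(a)=f_a$ on $G$, with $\|F\|\le\Lambda$, and with sensitivity at most $\sqrt{\kappa/(1-\epsilon)}+\Lambda/m$.

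\item[(b)] Suppose that probability measures $(f_a)_{a\in G}$ satisfy $\KL(f_a\|f_b)\le\Lambda$ for all $a,b\in G$ and
\[
\KL(f_a\|f_b)\le\kappa\,d(a,b)\quad\text{whenever }d(a,b)\le K.
\]
Then there is a mechanism $M$ with $M(a)\sim f_a$ on $G$ such that, for all neighbors,
\[
\KL_{\rm s}(M(\D),M(\D'))\le\frac{\kappa}{1-\epsilon}+\frac{10(1+\Lambda)}{m^2}.
\]
\end{enumerate}
\end{Thm}

Near $G$, both constructions average the outputs $f_a$ of nearby datasets. The weights maximize the variance of these outputs in (a), or their mutual information with $a$ in (b), minus a quadratic cost for moving away from the input. Neither $|G|$ nor the dimension enters the bounds.

\section{Asymptotic Evaluation of Worst-Case Privacy}

\subsection{Exact privacy under output perturbation}

We call a sequence of mechanisms $M$ \emph{asymptotically equivalent} to $\hb+\eta$ if the two outputs can be coupled, given the data and the signal, so that $\|M(\D)-\hb-\eta\|/\sqrt p\to0$ in probability under Setting D. The mechanism $M$ need not be additive or Gaussian.

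\begin{Thm}[Exact worst-case privacy]\label{thm:main}
Assume Settings D and L, Assumption~\ref{asm:SE}, and $\tau<\infty$. Fix $\sigma_\eta>0$ and put
\[
\mu_*=\frac{2\tau\sqrt\chi}{\sigma_\eta}.
\]
\begin{enumerate}
\item[(a)] There are deterministic maps $\tb$, defined on all datasets, such that $\tb=\hb$ w.h.p.\ and the sensitivity of $\tb$ is at most $2\tau\sqrt\chi+o(1)$. The mechanism $\tb+\eta$ is $(\mu_*+o(1))$-GDP and has $E_{\rm gen}\to E+\sigma_\eta^2$.
\item[(b)] If a sequence of $\mu$-GDP mechanisms is asymptotically equivalent to $\hb+\eta$, then $\mu\ge\mu_*$.
\end{enumerate}
\end{Thm}

No bound on the predictors or responses is needed for the privacy statement in (a).

The theorem also improves the usual calibration when a ridge term is present. For $R(b)=\lambda b^2/2$ and predictors of norm at most one, the classical sensitivity bound is $2\tau/\lambda$ \cite{CMS}. In this case $\chi_1=V^2$ and $1/V=\lambda+1/\Sigma$. Since $\chi_2<1/(V\Sigma)$ (Section~\ref{app:SE}), we get $1/\chi>\lambda/V>\lambda^2$. Hence $2\tau\sqrt\chi$ is strictly smaller at every parameter value.

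\subsection{Comparison with the on-average KL divergence}

\begin{Coro}\label{cor:avg}
Under the assumptions of Theorem~\ref{thm:main},
\[
{\rm OnAvgKL}(\tb+\eta)\to\frac{\chi\,\EE\,\psi(\mathsf r)^2}{\sigma_\eta^2}.
\]
For the ordinary LASSO in Setting D,
\begin{equation}\label{eq:avgL}
\liminf\ {\rm OnAvgKL}(\hb+\eta)\ge\frac{E\,\hr}{\alpha(\alpha-\hr)\,\sigma_\eta^2}.
\end{equation}
\end{Coro}

The worst-case KL divergence of $\tb+\eta$ tends to $\mu_*^2/2$. The ratio of the worst case to the average is therefore
\[
\frac{2\tau^2}{\EE\,\psi(\mathsf r)^2}.
\]
The factor $\tau^2/\EE\psi(\mathsf r)^2$ compares the largest clipped residual with a typical one. The factor two arises because a replacement can reverse the influence of a record, whereas an independent replacement has an orthogonal influence. The conditioning of the Hessian does not appear.

Under output perturbation the released coordinates are independent given the data, so the component-wise divergence of \cite{ST} equals OnAvgKL. The value obtained there is $E\hr/(\alpha^2\sigma_\eta^2)$. It is smaller than \eqref{eq:avgL} by the factor $1-\hr/\alpha=1-\chi_1\chi_2$. This factor accounts for the reaction of the other residuals to the changed record.

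\subsection{Trade-off between prediction and privacy}

Let $m_0(\theta)=\EE(|Z|-\theta)_+^2$. The Donoho--Tanner threshold is
\[
\aDT=\min_{\theta\ge0}\{\rho(1+\theta^2)+(1-\rho)m_0(\theta)\}.
\]
It is the sampling ratio above which the tuned non-private LASSO has error $O(\sigma_\xi^2)$ uniformly over signal laws of density $\rho$ \cite{DMM}.

\begin{Coro}\label{cor:DT}
Consider the Huber LASSO in Setting D, and put $k=\tau(1+V)/\sqrt E$. For every $\mu>0$ there are $\mu$-GDP mechanisms with
\begin{equation}\label{eq:curve}
E_{\rm gen}\to E\left\{1+\frac{4k^2\hr}{\mu^2\,\ha(\ha-\hr)}\right\}.
\end{equation}
Suppose further that $0<\rho<1$ and $\alpha>\aDT$. Choose any $k$ with $\ha=\alpha\PP(|Z|\le k)>\aDT$. Then $(\lambda,\tau)$ can be chosen, depending on $\sigma_\xi$ and the law of $\beta_0$, so that the limit in \eqref{eq:curve} is at most
\begin{equation}\label{eq:DT}
\frac{\ha\,\sigma_\xi^2}{\ha-\aDT}\left\{1+\frac{4k^2}{\mu^2(\ha-\aDT)}\right\}.
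\end{equation}
\end{Coro}

The bound \eqref{eq:DT} does not depend on the size of the nonzero coefficients, and it vanishes with $\sigma_\xi$. In this sense, DP at a fixed level leaves the region of stable recovery unchanged.

\subsection{Computation}

The map $\tb$ is defined by an optimization over a very large set of datasets. If a fixed $\delta>0$ is allowed, it suffices to refit the estimator on subsets of the input.

\begin{Thm}\label{thm:poly}
Under the assumptions of Theorem~\ref{thm:main}, fix $\mu>\mu_*$ and $\delta\in(0,1)$. There is a mechanism with the following properties.
\begin{enumerate}
\item[(i)] It is $(\varepsilon_{\rm DP},\delta)$-DP for every $\varepsilon_{\rm DP}$ such that $\mu$-GDP implies $(\varepsilon_{\rm DP},\delta)$-DP.
\item[(ii)] Under Setting D it returns $\hb+\eta$ with probability at least $1-\delta-o(1)$.
\item[(iii)] It uses $n^{O(1)}$ evaluations of \eqref{eq:est} and $n^{O(1)}$ further operations. The exponent depends on $\mu$, $\delta$, $\sigma_\eta$ and the parameters of Settings D and L.
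\end{enumerate}
\end{Thm}

\section{Conclusion}

For the M-estimators considered here, with a Lipschitz loss and Gaussian design, state evolution determines the best worst-case privacy that is compatible with output perturbation. The typical-case analysis proposed in \cite{ST} can therefore be used to calibrate a mechanism that protects every record in every dataset. The remaining gap between average and worst case is the explicit factor $2\tau^2/\EE\psi(\mathsf r)^2$.

Three questions remain open. Our optimality statement concerns mechanisms that reproduce a given estimator, and we do not identify the most accurate private estimator overall. The exponent in Theorem~\ref{thm:poly} is large, and we have no practical algorithm with the sharp constant. Finally, Theorem~\ref{thm:ext}(b) is not tied to output perturbation, but we have not verified its hypothesis for objective perturbation.

\bigskip
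\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

\appendix
\renewcommand{\thesection}{S.\arabic{section}}
\setcounter{section}{0}

\section{State Evolution}\label{app:SE}

We prove Proposition~\ref{prop:SE} and record some identities.

\subsection{Stability}

Put $\mathsf h=\MM(\mathsf m)+(\mathsf m-\MM(\mathsf m))/\Sigma$. The optimality conditions of the proximal maps give
\[
\pi(\mathsf h)=\MM(\mathsf m),\qquad \mathsf m=\pi(\mathsf h)+\Sigma(\mathsf h-\pi(\mathsf h)),\qquad \mathsf e=\mathsf r+V\psi(\mathsf r).
\]
Both changes of variable are bi-Lipschitz, so $\mathsf h$ and $\mathsf r$ have densities. Let $\mathsf P=\pi'(\mathsf h)$ and $\mathsf Q=\psi'(\mathsf r)$, which lie in $[0,1]$, and let $\mathsf G=1/\mathsf P-1\in[0,\infty]$. By the chain rule,
\begin{equation}\label{eq:chain}
\Sigma\,\MM'(\mathsf m)=\frac1{\mathsf G+1/\Sigma},\qquad \Psi'(\mathsf e)=\frac{\mathsf Q}{1+V\mathsf Q}.
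\end{equation}
Thus $0\le\MM'\le1$ and $0\le\Psi'<1/V$. With \eqref{eq:SE} this gives $0<\chi_1\le\Sigma V$ and $0<\chi_2<1/(V\Sigma)$, so $0<\chi_1\chi_2<1$. It also gives
\begin{equation}\label{eq:count}
\PP(\mathsf P=1)\le\frac V\Sigma=\alpha\,\EE\frac{V\mathsf Q}{1+V\mathsf Q}<\alpha\,\PP(\mathsf Q>0).
\end{equation}

\subsection{Existence}\label{app:exist}

\paragraph{Huber LASSO.}
For $k>0$ let $q=\PP(|Z|\le k)$ and $q_2=\EE\min(Z^2,k^2)$. Gaussian integration by parts gives
\begin{equation}\label{eq:stein}
q_2\le q,\qquad m_0(\theta)=\PP(|Z|>\theta)-\theta\,\EE(|Z|-\theta)_+ .
\end{equation}
Let ${\cal R}(b,\theta)$ be the mean squared error of soft thresholding at level $\theta$ for estimating $b$ from $b+Z$. It is standard that ${\cal R}$ increases with $|b|$ from $m_0(\theta)$ to $1+\theta^2$. Hence the equation
\begin{equation}\label{eq:omega}
\frac{\alpha q^2}{q_2}=\frac{\sigma_\xi^2}{\omega^2}+\EE\,{\cal R}(\beta_0/\omega,\theta)
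\end{equation}
has a unique solution $\omega>0$ whenever $m_0(\theta)<\alpha q^2/q_2$, and this solution is continuous in $(k,\theta)$. Put
\[
E=\frac{\omega^2\alpha q^2}{q_2},\qquad \ha=\alpha q,\qquad \hr=\PP(|\beta_0+\omega Z|>\theta\omega).
\]
If $\hr<\ha$, direct substitution shows that $E$, $V=\hr/(\ha-\hr)$, $\Sigma=1/(\ha-\hr)$ and $s=\omega/\Sigma$ solve \eqref{eq:SE} for the parameters
\begin{equation}\label{eq:cal}
\tau=k\sqrt E\,(1-\hr/\ha),\qquad \lambda=\theta\tau\sqrt{\alpha q_2}/k.
\end{equation}

Given $(\lambda,\tau)$, define $\theta(k)$ by the second equation in \eqref{eq:cal}. It increases from $\lambda/(\tau\sqrt\alpha)$ to $\infty$. So there is $k_0>0$ such that $\PP(|Z|>\theta(k))\le\alpha q$ for $k\ge k_0$, with equality at $k_0$. By \eqref{eq:stein}, equation \eqref{eq:omega} is solvable for all $k\ge k_0$.

At $k_0$ we have $\hr\ge\PP(|Z|>\theta)=\ha$, so $k\sqrt E(1-\hr/\ha)\le0$. As $k\to\infty$, we have $E\ge\sigma_\xi^2$, $\omega$ is bounded below and $\hr\to0$, so this expression tends to infinity. By continuity it equals $\tau$ for some $k$, and there $\hr<\ha$.

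\paragraph{Ordinary LASSO.}
This is the calibration between $\lambda$ and the AMP threshold in \cite[Propositions 1.3 and 1.4]{BM}.

\paragraph{Strongly convex penalty.}
Let $R$ be $\lambda_2$-strongly convex and $\tau<\infty$. Given $V\ge0$ and $E\ge\sigma_\xi^2$, define $s,\Sigma>0$ by the second line of \eqref{eq:SE}, and then new values of $(E,V)$ by the first line. This map is continuous, as Gaussian integration by parts removes the derivatives. We have $s^2\le\alpha\tau^2$, $\Sigma\MM'\le1/\lambda_2$ and $|\MM(\mathsf m)-\beta_0|\le|\beta_0|+s|Z|/\lambda_2$. So the map takes values in a fixed compact rectangle, and Brouwer's theorem gives a fixed point. It has $V>0$ because $\MM$ is not constant.

\section{Response to Deletions}

We prove Theorem~\ref{thm:resp}. The optimality conditions are first written as an equation whose difference quotients are random matrices. These matrices are controlled uniformly, which removes the difficulty that they depend on the solution. AMP is then used only to locate the solution.

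\subsection{Uniform control of the Hessian}

Let $W_2$ denote the quadratic Wasserstein distance. Consider diagonal matrices $P\in\R^{p\times p}$ and $Q\in\R^{n\times n}$ with entries in $[0,1]$. Call $(P,Q)$ \emph{$\gamma$-admissible} if the empirical laws of their diagonals are within $W_2$-distance $\gamma$ of the laws of $\mathsf P$ and $\mathsf Q$. Put
\[
T(P,Q)=I-P+X^\top QXP,\qquad J(P,Q)=P\,T(P,Q)^{-1}.
\]

\begin{Lem}\label{lem:rmt}
There are $C_0,C_1,\gamma_0>0$ such that w.h.p.\ $\|X\|\le C_0$ and $\|T^{-1}\|\le C_1$ for all $\gamma_0$-admissible pairs. For each $\epsilon>0$ there is $\gamma>0$ such that w.h.p.\ $\big|\|J\|_F/\sqrt p-\sqrt\chi\big|\le\epsilon$ for all $\gamma$-admissible pairs.
\end{Lem}

\begin{proof}
\emph{Invertibility.} With $C_0=2+\sqrt\alpha$ we have $\|X\|\le C_0$ w.h.p. By \eqref{eq:count} there are $c_0,c_1,\gamma_0>0$ such that, for large $p$ and every $\gamma_0$-admissible pair, the sets
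\[
S=\{j:P_{jj}>1-c_1\},\qquad H=\{i:Q_{ii}>c_1\}
\]
satisfy $|H|\ge|S|+c_0p$.

Fix any two sets with this property, and let $0<c_2\le1$. For a unit vector $b\in\R^S$, the chi-squared small-ball bound gives $\PP(\|X_{HS}b\|\le2c_2)\le(4ec_2^2/c_0)^{|H|/2}$. Using a $(c_2/C_0)$-net of the sphere,
\[
\PP\big(\sigma_{\min}(X_{HS})\le c_2,\ \|X\|\le C_0\big)\le\Big(\frac{3C_0}{c_2}\Big)^{|S|}\Big(\frac{4ec_2^2}{c_0}\Big)^{|H|/2}\le C^{n+p}c_2^{c_0p}.
\]
For small $c_2$, a union bound over the $2^{n+p}$ pairs shows that w.h.p.\ $\sigma_{\min}(X_{HS})>c_2$ for all of them.

Now let $e\in\R^p$ and $b=Pe$. Then
\begin{equation}\label{eq:pos}
\langle Te,b\rangle=\sum_jP_{jj}(1-P_{jj})e_j^2+\|Q^{1/2}Xb\|^2\ge c_1\big(\|b_{S^c}\|^2+\|X_Hb\|^2\big).
\end{equation}
Also $c_2\|b_S\|\le\|X_Hb\|+C_0\|b_{S^c}\|$. Hence $\|b\|\le C\|Te\|$. Since $e=Te+b-X^\top QXb$, we obtain $\|e\|\le C_1\|Te\|$. Let $\Omega$ be the set of matrices $X$ for which the first assertion of the lemma holds.

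\emph{Deterministic pairs.} On $\Omega$, the resolvent identity shows that $J$ is $C$-Lipschitz in operator norm as a function of the $\gamma_0$-admissible pair. Consider a deterministic sequence of $o(1)$-admissible pairs. We may replace $P_{jj}$ by $\max(P_{jj},1/p)$, and then $J=(P^{-1}-I+X^\top QX)^{-1}$.

We use the theorem of Silverstein and Bai \cite[Theorem 1.1]{SB}, which allows the spectrum of $P^{-1}-I$ to lose mass at infinity. It states that the spectral law of $P^{-1}-I+X^\top QX$ converges vaguely to a deterministic subprobability measure whose Stieltjes transform satisfies
\begin{equation}\label{eq:SB}
g(z)=\EE\left[\Big(\mathsf G-z+\alpha\,\EE\frac{\mathsf Q}{1+\mathsf Qg(z)}\Big)^{-1}\right],\qquad {\rm Im}\,z>0.
\end{equation}
The limit is supported in $[1/C_1,\infty)$. It is nonzero by \eqref{eq:SB}, since $V>0$ forces $\PP(\mathsf G<\infty)>0$. Thus $g$ is analytic near $0$, $g(0)>0$, and \eqref{eq:SB} holds near $0$.

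At $z=0$, the right side of \eqref{eq:SB} divided by $g(0)$ is strictly decreasing in $g(0)$. By \eqref{eq:SE} and \eqref{eq:chain} it equals one at $V$, so $g(0)=V$. Differentiating \eqref{eq:SB} gives $g'(0)=\chi_1(1+\chi_2g'(0))$. Therefore $\|J\|_F^2/p\to g'(0)=\chi$ in probability.

\emph{Uniformity.} By a subsequence argument, there is $\gamma>0$ such that, for large $p$, each deterministic $\gamma$-admissible pair has $|\|J\|_F/\sqrt p-\sqrt\chi|\le\epsilon$ with probability at least $3/4$. On $\Omega$, the function $X\mapsto\|J\|_F/\sqrt p$ is $C/\sqrt p$-Lipschitz in Frobenius norm. Extend it to all matrices with the same constant. The median of the extension is within $\epsilon$ of $\sqrt\chi$.

The entries of $X$ have variance $1/p$. By Gaussian concentration, a deviation of $\epsilon$ from the median has probability at most $2e^{-c\epsilon^2p^2}$. The $\gamma$-admissible pairs have an $\epsilon$-net in operator norm of size at most $(1+1/\epsilon)^{n+p}$. A union bound proves the second assertion with $C\epsilon$ in place of $\epsilon$, which suffices.
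\end{proof}

\subsection{Local inversion of the optimality conditions}

For $h\in\R^p$ let $r(h)=y-X\pi(h)$, and define the normal map \cite{Rob}
\[
N_B(h)=h-\pi(h)-X_B^\top\psi(r(h)_B).
\]
A vector minimizes the objective \eqref{eq:est} for $B$, minus the linear term $v^\top\beta$, exactly when it equals $\pi(h)$ for a solution of $N_B(h)=v$. The gradient of the smooth part of the objective is constant on the convex set of minimizers. Hence the solution set of $N_B(h)=v$ is convex.

Given $h,h'$ and $B$, define the \emph{secant pair} $(P,Q)$ as follows. The entry $P_{jj}$ is the slope of $\pi$ between $h_j$ and $h'_j$. For $i\in B$, the entry $Q_{ii}$ is the slope of $\psi$ between $r_i(h)$ and $r_i(h')$, and $Q_{ii}=0$ otherwise. When two endpoints coincide we use the derivative, or $0$ if it does not exist. The case $h'=h$ is the \emph{tangent pair}. By definition,
\begin{equation}\label{eq:sec}
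N_B(h')-N_B(h)=T(P,Q)(h'-h),\qquad \pi(h')-\pi(h)=P(h'-h).
\end{equation}

Call $h$ \emph{$\gamma$-typical} if the empirical laws of $h$ and $r(h)$ are within $W_2$-distance $\gamma$ of those of $\mathsf h$ and $\mathsf r$.

\begin{Lem}\label{lem:inv}
The following hold for $X\in\Omega$ and large $p$.
\begin{enumerate}
\item[(a)] For each $\zeta>0$ there is $\gamma>0$ with this property. If $h$ is $\gamma$-typical, $\|h'-h\|\le\gamma\sqrt p$ and $|B^c|\le\gamma n$, then the secant pair is $\zeta$-admissible. It differs from the tangent pair at $h$ by at most $\zeta$ in all but $\zeta p$ entries.
\item[(b)] There is $\gamma_1>0$ with this property. If $h_0$ is $\gamma_1$-typical, $|B^c|\le\gamma_1n$ and $\|N_B(h_0)\|<\gamma_1\sqrt p/C_1$, then $N_B$ has exactly one zero $h_B$, and $\|h_B-h_0\|\le C_1\|N_B(h_0)\|$.
\end{enumerate}
\end{Lem}

\begin{proof}
(a) Choose $j$ uniformly and couple $h_j$ optimally with $\mathsf h$. Both $h_j$ and $h_j'$ are within $2\gamma$ of $\mathsf h$ in $L^2$. Almost surely $\pi$ is continuously differentiable near $\mathsf h$. So, as $\gamma\to0$, the secant and tangent slopes both converge in probability to $\mathsf P$, uniformly in $h,h'$. They are bounded, so they converge in $L^2$. The same argument applies to $Q$, because $\|r(h')-r(h)\|\le C_0\|h'-h\|$ and at most $\gamma n$ entries are set to zero.

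(b) Every point of the closed ball of radius $\gamma_1\sqrt p$ around $h_0$ is $C\gamma_1$-typical. For small $\gamma_1$, part (a), \eqref{eq:sec} and Lemma~\ref{lem:rmt} give
\[
\|h'-h\|\le C_1\|N_B(h')-N_B(h)\|
\]
on this ball. By invariance of domain, the image of the open ball is open. The boundary sphere is mapped to distance at least $\gamma_1\sqrt p/C_1$ from $N_B(h_0)$. So the image contains the open ball of that radius around $N_B(h_0)$, and in particular contains $0$. The zero obtained is isolated and the zero set is convex, so it is unique.
\end{proof}

\subsection{Locating the solution by AMP}

\begin{Lem}\label{lem:amp}
For every $\gamma>0$, w.h.p.\ $N_{[n]}$ has a unique zero $h_*$ and it is $\gamma$-typical. Also $\|\hb-\beta^{(0)}\|^2/p\to E-\sigma_\xi^2$ in probability.
\end{Lem}

\begin{proof}
We start AMP at its fixed point, a device also used in \cite{DM}. Let
\[
\phi(u)=\MM(\beta^{(0)}+\Sigma u)-\beta^{(0)},\qquad \varphi(v)=\Psi(\xi-v),
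\]
acting entrywise. Take an independent $u^0\sim{\cal N}(0,s^2I_p)$, interpret $\varphi(v^{-1})$ as $0$, and iterate
\[
v^k=X\phi(u^k)-V\varphi(v^{k-1}),\qquad u^{k+1}=X^\top\varphi(v^k)+\phi(u^k)/\Sigma .
\]
We apply state evolution \cite[Theorem 1 and Corollary 2]{BMN}, conditionally on $(\beta^{(0)},\xi,u^0)$. For fixed $k$, the joint empirical laws of $(\beta^{(0)},u^0,\dots,u^k)$ and of $(\xi,v^0,\dots,v^k)$ converge in $W_2$, in probability. In the limits, $(U^k)$ and $(Y^k)$ are centered Gaussian sequences independent of the signal and noise variables, $U^0$ is independent of the later $U^k$, and
\[
\EE\,Y^kY^l=\EE\,\phi(U^k)\phi(U^l),\qquad \EE\,U^{k+1}U^{l+1}=\alpha\,\EE\,\varphi(Y^k)\varphi(Y^l).
\]
By \eqref{eq:SE} and induction, every $U^k$ has variance $s^2$ and every $Y^k$ has variance $E-\sigma_\xi^2$. The Onsager coefficients required by the theorem are therefore $\EE\phi'=V$ and $\alpha\EE\varphi'=-1/\Sigma$, as used above.

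For centered jointly Gaussian $U,U'$ of equal variance and Lipschitz $g$,
\[
\EE(g(U)-g(U'))^2\le\EE g'(U)^2\ \EE(U-U')^2.
\]
This follows from the Hermite expansion and $1-x^j\le j(1-x)$ on $[-1,1]$. Applying it twice gives
\[
\EE(U^{k+1}-U^k)^2\le\chi_2\,\EE(Y^k-Y^{k-1})^2\le\chi_1\chi_2\,\EE(U^k-U^{k-1})^2 .
\]
So both sequences of increments tend to zero.

Put $\beta^k=\beta^{(0)}+\phi(u^k)$, $h^k=\beta^k+u^k-\phi(u^k)/\Sigma$ and $e^k=\xi-v^k$. Then $\pi(h^k)=\beta^k$, and the iteration gives
\[
r(h^k)=e^k-V\Psi(e^{k-1}),\qquad h^k-\beta^k=X^\top\Psi(e^{k-1})+(\beta^{k-1}-\beta^k)/\Sigma .
\]
Since $\psi(e-V\Psi(e))=\Psi(e)$, it follows that
\[
\|N_{[n]}(h^k)\|\le\|u^k-u^{k-1}\|+C_0\|v^k-v^{k-1}\|.
\]
Thus for any $\gamma>0$ and large fixed $k$, w.h.p.\ $h^k$ is $\gamma$-typical and $\|N_{[n]}(h^k)\|\le\gamma\sqrt p$. For small $\gamma$, Lemma~\ref{lem:inv}(b) gives a unique zero with $\|h_*-h^k\|\le C_1\gamma\sqrt p$. Both claims follow, since $\gamma$ is arbitrary and $\|\beta^k-\beta^{(0)}\|^2/p\to E-\sigma_\xi^2$.
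\end{proof}

\subsection{Proof of Theorem~\ref{thm:resp}}

The last sentence of the theorem is contained in Lemma~\ref{lem:amp}.

\emph{Step 1: all the solutions are close.}
We have $N_B(h_*)=X_{B^c}^\top\psi(r(h_*)_{B^c})$ and $|\psi(r)|\le|r|$. Convergence in $W_2$ makes the squared residuals uniformly integrable. Hence for each $\gamma>0$ there is $t>0$ such that w.h.p.\ $\|N_B(h_*)\|\le\gamma\sqrt p$ whenever $|B^c|\le tn$. By Lemma~\ref{lem:inv}(b), for small $\gamma$ each such $N_B$ has a unique zero $h_B$, and $\|h_B-h_*\|\le C_1\gamma\sqrt p$. This proves (i), with $\hb_B=\pi(h_B)$.

Let $T_B$ and $J_B$ be the matrices of the tangent pair $(P,Q)$ at $h_B$. If $N_B$ has no unique zero, or if either bound $\|X_B\|\le C_0$, $\|T_B^{-1}\|\le C_1$ fails, redefine $T_B^{-1}$ and $J_B$ to be zero. These matrices depend only on the records in $B$. They have norm at most $C_1$, and $v^\top J_Bv\ge0$ by the identity in \eqref{eq:pos}. For small $t$, w.h.p.\ the redefinition is not used for any $B$ with $|B^c|\le tn$.

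\emph{Step 2: linearization.}
Let $v=X_{B^c}^\top u$ with $u$ as in (iii). Then $N_B(h_A)=v$. By \eqref{eq:sec}, $\hb_A-\hb_B=J(P',Q')v$, where $(P',Q')$ is the secant pair of $h_B,h_A$ and $B$. Write $T'=T(P',Q')$. We have
\[
T_B-T'=(X^\top Q'X-I)(P-P')+X^\top(Q-Q')XP .
\]
The resolvent identity therefore gives
\[
\|\hb_A-\hb_B-J_Bv\|\le C\big(\|(P-P')T_B^{-1}v\|+\|(Q-Q')XJ_Bv\|\big).
\]
Fix $\zeta>0$. For small $t$, Step 1 and Lemma~\ref{lem:inv}(a) provide sets $S\subseteq[p]$ and $H\subseteq B$, each of size at most $\zeta p$, such that
\begin{equation}\label{eq:lin}
\|\hb_A-\hb_B-J_Bv\|\le C\big(\zeta\|u\|+\|(T_B^{-1}v)_S\|+\|X_HJ_Bv\|\big).
\end{equation}

\emph{Step 3: concentration over the deleted rows.}
Fix $B$, and let $W$ be a matrix with $p$ columns and $\|W\|\le C$ that depends only on the records in $B$. It is independent of $X_{B^c}$. Bernstein's inequality for Gaussian quadratic forms, on a $\frac14$-net of the sphere in $\R^{B^c}$, gives for $0<\omega\le1$
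\begin{equation}\label{eq:bern}
\PP\Big(\big\|X_{B^c}W^\top WX_{B^c}^\top-p^{-1}\|W\|_F^2\,I\big\|>\omega\Big)\le2\cdot9^{tn}e^{-c\omega^2p}.
\end{equation}
We apply this to $J_B$, to the rows $S$ of $T_B^{-1}$, and to $X_HJ_B$, for all possible $B,S,H$.

Given $\omega$, choose $\zeta\le\omega$ so small that there are at most $e^{c\omega^2p/4}$ choices of $(S,H)$. Then choose $t$ so small that three conditions hold: $9^{tn}$ times the number of sets $B$ is at most $e^{c\omega^2p/4}$; inequality \eqref{eq:lin} holds w.h.p.; and w.h.p.\ $|\|J_B\|_F^2/p-\chi|\le\omega$ for all these $B$. The last condition is available by Lemmas~\ref{lem:rmt} and~\ref{lem:inv}(a).

By a union bound, w.h.p.\ none of the events in \eqref{eq:bern} occurs. Taking $W=J_B$ shows that the squared singular values in (ii) are within $2\omega$ of $\chi$. The other two matrices have at most $\zeta p$ rows, so $\|W\|_F^2/p\le C\zeta$. Hence the right side of \eqref{eq:lin} is at most $C\sqrt\omega\,\|u\|$. Choosing $\omega$ small proves (ii) and (iii). \qed

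\section{Local Extension}

We prove both parts of Theorem~\ref{thm:ext} together. Let ${\cal B}(f,f')$ be $\|f-f'\|^2$ in (a) and $\KL(f\|f')$ in (b). In both cases ${\cal B}$ is nonnegative and jointly convex. For probability weights $w$ and $\bar f=\sum_aw_af_a$,
\begin{equation}\label{eq:comp}
\sum_aw_a{\cal B}(f_a,f')=\sum_aw_a{\cal B}(f_a,\bar f)+{\cal B}(\bar f,f').
\end{equation}

Take orthonormal vectors $e_{i,z}$ indexed by positions $i$ and records $z$, and identify the dataset $(z_1,\dots,z_n)$ with $2^{-1/2}\sum_ie_{i,z_i}$. Then $\|x-x'\|^2=d(x,x')$. In this section $x$ denotes such a point, and $r=\sqrt m$.

\subsection{The variational problem}

Let $x$ be within distance $r$ of $G$, and put $G_x=\{a\in G:\|a-x\|\le14r/\epsilon\}$. Any $a,b\in G_x$ have $d(a,b)\le K$, so ${\cal B}(f_a,f_b)\le\kappa\|a-b\|^2$. Set $L=\kappa/(1-\epsilon)$. For probability weights $w$ on $G_x$, write $\bar a=\sum_aw_aa$ and
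\begin{equation}\label{eq:var}
{\cal F}_x(w)=L\sum_aw_a\|a-x\|^2+L\|\bar a-x\|^2-{\cal I}(w),\qquad {\cal I}(w)=\sum_aw_a{\cal B}(f_a,\bar f).
\end{equation}
By \eqref{eq:comp}, ${\cal I}(w)$ is the minimum of $\sum_aw_a{\cal B}(f_a,f')$ over $f'$ in the convex hull of $(f_a)_{a\in G_x}$. All these divergences are finite by convexity. So ${\cal I}$ is upper semicontinuous and ${\cal F}_x$ has a minimizer $w$. Let $\bar f_x$ be the corresponding average.

If $x\in G$, then ${\cal I}(w)\le\sum_aw_a{\cal B}(f_a,f_x)\le\kappa\sum_aw_a\|a-x\|^2$. Since $L>\kappa$, the only minimizer is the point mass at $x$, and $\bar f_x=f_x$.

For the first-order condition, let $w_t=(1-t)w+tw'$, with average $\bar f_t$. By \eqref{eq:comp},
\[
{\cal I}(w_t)=\sum_aw_{t,a}{\cal B}(f_a,\bar f_x)-{\cal B}(\bar f_t,\bar f_x).
\]
The last term is $o(t)$. This is clear in (a). In (b) it equals $\int\Theta(1+t(g-1))\,d\bar f_x$, where $g=d\bar f_1/d\bar f_x$ and $\Theta(z)=z\log z-z+1$. The integrand is $o(t)$ pointwise and at most $t\Theta(g)$, so dominated convergence applies. Consequently $w$ is supported on the minimizers over $G_x$ of
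\begin{equation}\label{eq:foc}
g_a=L\|a-x\|^2+2L\langle\bar a-x,a-x\rangle-{\cal B}(f_a,\bar f_x).
\end{equation}

\subsection{The minimizer is local}

Translate so that $x=0$. Let $b\in G$ have $\|b\|\le r$, and put $v=\sum_aw_a\|a\|^2$. On the support of $w$,
\begin{equation}\label{eq:gb}
g_a\le g_b\le L(r^2+2r\|\bar a\|).
\end{equation}
Average this over $w$, and use ${\cal I}(w)\le\sum_aw_a{\cal B}(f_a,f_b)\le\kappa(v+2r\|\bar a\|+r^2)$. After division by $L$ we obtain
\[
\epsilon v+2(\|\bar a\|-r)^2\le4r^2 .
\]
Hence $v\le4r^2/\epsilon$ and $\|\bar a\|\le3r$.

By convexity, ${\cal B}(f_a,\bar f_x)\le\kappa\sum_{a'}w_{a'}\|a-a'\|^2\le\kappa(\|a\|^2+6r\|a\|+v)$. Inserting this in \eqref{eq:gb} gives
\[
\epsilon\|a\|^2\le12r\|a\|+11r^2/\epsilon .
\]
Therefore every $a$ in the support of $w$ satisfies $\|a-x\|\le13r/\epsilon$.

\subsection{Comparison of neighbors}

Let $x,x'$ be neighbors, both within $r$ of $G$, with minimizers $w,w'$. Since $13r/\epsilon+1\le14r/\epsilon$, both minimizers are supported in $G_x\cap G_{x'}$. The two first-order conditions then give
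\[
\sum_a(w_a-w_a')(g_a-g_a')\le0 .
\]
Up to terms independent of $a$, we have $g_a=L\|a\|^2-4L\langle x,a\rangle+2L\langle\bar a,a\rangle-{\cal B}(f_a,\bar f_x)$. Using \eqref{eq:comp}, the last inequality becomes
\begin{equation}\label{eq:lip}
{\cal B}(\bar f_x,\bar f_{x'})+{\cal B}(\bar f_{x'},\bar f_x)\le4L\langle x-x',\bar a-\bar a'\rangle-2L\|\bar a-\bar a'\|^2\le2L\|x-x'\|^2 .
\end{equation}
Taking $x'=x$ shows that $\bar f_x$ does not depend on the choice of minimizer. It depends on $x$ only through the finitely many integers $d(x,a)$, $a\in G$, and is therefore measurable.

\subsection{Datasets far from $G$}

Let $k=\min_{a\in G}d(x,a)$. It changes by at most one between neighbors.

For (a), put $F(x)=(1-k/m)\bar f_x$ if $k\le m$, and $F(x)=0$ otherwise. By \eqref{eq:lip} and $\|\bar f_x\|\le\Lambda$, the sensitivity is at most $\sqrt L+\Lambda/m$.

For (b), fix $a_0\in G$. In this paragraph $\pi$ denotes the usual constant. Let $\theta_k=\cos^2(\pi k/2m)$ for $k\le m$, and $\theta_k=0$ for $k>m$. Let $M(x)$ have law $\theta_k\bar f_x+(1-\theta_k)f_{a_0}$. Neighbors whose values of $k$ are both at least $m$ have the same output law. For equal values $k<m$, joint convexity and \eqref{eq:lip} give $\KL_{\rm s}\le L$. It remains to consider values $k$ and $k+1\le m$.

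If $k=0$ or $k=m-1$, then $\theta_k-\theta_{k+1}\le\pi^2/(4m^2)$, and joint convexity gives $\KL_{\rm s}\le L+\pi^2\Lambda/(4m^2)$. Otherwise, reveal which component of the mixture was drawn. The chain rule gives
\[
\KL_{\rm s}\le L+\tfrac12(\theta_k-\theta_{k+1})({\rm logit}\,\theta_k-{\rm logit}\,\theta_{k+1}).
\]
The derivatives of $\cos^2z$ and of its logit have absolute values $\sin2z$ and $4/\sin2z$. On the relevant interval, of length $\pi/(2m)$, the function $\sin2z$ varies by a factor of at most two. So the last term is at most $\pi^2/m^2$. This proves (b). \qed

\section{Worst-Case and On-Average Privacy}

\subsection{Proof of Theorem~\ref{thm:main}(a)}

Fix $0<\epsilon\le1/2$ and take $t$ from Theorem~\ref{thm:resp}. Put $K=\lfloor tn\rfloor$, $\Delta=\tau(\sqrt\chi+3\epsilon)$ and $\Lambda=C\sqrt p$ with $C$ large. W.h.p.\ all minimizers with $|B^c|\le K$ are unique and
\begin{equation}\label{eq:good}
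\|\hb\|<\Lambda,\qquad \|\hb-\hb_B\|<\Delta\sqrt{|B^c|}\quad\text{for }1\le|B^c|\le K .
\end{equation}

Let $\D^\circ$ be obtained by rounding each record of $\D$ to a finite grid. Let $G$ be the set of grid datasets satisfying \eqref{eq:good}. If finite convex functions converge pointwise to a function with a unique minimizer, then their minimizers converge to it. So for each $n$ we can take the grid large and fine enough that w.h.p.\ $\D^\circ\in G$ and $\|\hb(\D^\circ)-\hb(\D)\|\le\epsilon$.

Let $a,b\in G$ with $d(a,b)\le K$, and let $B$ be the set of indices where they agree. Then $\hb_B(a)=\hb_B(b)$, and \eqref{eq:good} gives
\[
\|\hb(a)-\hb(b)\|^2\le4\Delta^2d(a,b).
\]
Apply Theorem~\ref{thm:ext}(a) with $f_a=\hb(a)$, $\kappa=4\Delta^2$ and $m=\lfloor\epsilon^2K/784\rfloor$. With $\Pi_\epsilon$ the projection onto the ball of radius $\epsilon$, define
\[
\tb(\D)=F(\D^\circ)+\Pi_\epsilon\big(\hb(\D)-F(\D^\circ)\big).
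\]
Then $\tb=\hb$ w.h.p. Rounding preserves neighbors, so the sensitivity is at most
\[
\frac{2\Delta}{\sqrt{1-\epsilon}}+\frac\Lambda m+2\epsilon,
\]
where $\Lambda/m=O(n^{-1/2})$ for fixed $\epsilon$. Now let $\epsilon$ tend to zero slowly with $n$.

Finally, $\|\tb\|\le C\sqrt p$ on all datasets, so $\|\tb-\beta^{(0)}\|^2/p$ is uniformly integrable. Its limit in probability is $E-\sigma_\xi^2$, which gives $E_{\rm gen}\to E+\sigma_\eta^2$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(b)}

We use a reconstruction attack in the spirit of \cite{DN}. The attacker recovers the signs of the largest noise variables.

Fix $\epsilon\in(0,1)$ and a large number $\theta$. Take $t$ smaller than $\PP(|\xi_1|>\theta)$, than $1/(2\alpha)$, and than the value given by Theorem~\ref{thm:resp}. Let $B^c$ index the $k=\lfloor tn\rfloor$ largest values of $|\xi_i|$. W.h.p.\ they all exceed $\theta$.

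Let ${\cal H}$ be the $\sigma$-field generated by $X$, $\beta^{(0)}$, $(|\xi_i|)_{i\le n}$ and $\xi_B$. Given ${\cal H}$, the signs $\varsigma_i={\rm sgn}(\xi_i)$, $i\in B^c$, are independent and uniform. The vector $\hb_B$ is ${\cal H}$-measurable. So is the polar factor $O\in\R^{p\times k}$ of $J_BX_{B^c}^\top$, which has orthonormal columns. By Theorem~\ref{thm:resp}, w.h.p.
\begin{equation}\label{eq:polar}
\|\hb-\hb_B-\sqrt\chi\,Ou\|\le2\epsilon\tau\sqrt k,\qquad u=\psi(y-X\hb)_{B^c}.
\end{equation}

We next show that $u$ is close to $\tau\varsigma$. Write
\[
(y-X\hb)_{B^c}-\xi_{B^c}=X_{B^c}(\beta^{(0)}-\hb_B)+X_{B^c}(\hb_B-\hb).
\]
Given $(\xi,\beta^{(0)},X_B)$, the first term has i.i.d.\ centered Gaussian entries. Their variance $\|\beta^{(0)}-\hb_B\|^2/p$ is at most $C$ w.h.p. The second term is bounded by \eqref{eq:polar}. So the sum has norm at most $C\sqrt k$ w.h.p., with $C$ independent of $\epsilon,\theta,t$. At most $4C^2k/\theta^2$ of its entries exceed $\theta/2$ in absolute value. Since $\psi$ is odd and $\psi(\theta/2)\to\tau$, a large $\theta$ ensures $\|u-\tau\varsigma\|\le\epsilon\sqrt k$ w.h.p.

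As $k$ is proportional to $p$, asymptotic equivalence now gives
\[
O^\top(M(\D)-\hb_B)=\tau\sqrt\chi\,\varsigma+O^\top\eta+e,\qquad\|e\|\le C\epsilon\sqrt k\quad\text{w.h.p.}
\]
The vector $O^\top\eta\sim{\cal N}(0,\sigma_\eta^2I_k)$ is independent of $\varsigma$. Estimate $\varsigma$ by the signs of the left side. At most $C^2\epsilon k$ entries of $e$ exceed $\sqrt\epsilon$ in absolute value, so the expected fraction of errors is at most
\[
\Phi\Big(-\frac{\tau\sqrt\chi-\sqrt\epsilon}{\sigma_\eta}\Big)+C^2\epsilon+o(1).
\]
On the other hand, condition on ${\cal H}$ and on all signs except $\varsigma_i$. The two values of $\varsigma_i$ give neighboring datasets, and the estimate is a function of $M(\D)$. By $\mu$-GDP, its error probability is at least $\Phi(-\mu/2)$. Letting $n\to\infty$ and then $\epsilon\to0$ gives $\mu\ge\mu_*$. \qed

\subsection{Proof of Corollary~\ref{cor:avg}}

Append the redrawn record to $\D$, and apply Theorem~\ref{thm:resp} to these $n+1$ records. Let $B$ consist of the $n-1$ records common to $\D$ and $\D_i'$. The vectors $u$ belonging to the two datasets have disjoint supports. Hence
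\[
\|\hb(\D)-\hb(\D_i')\|^2=(\chi+o_{\PP}(1))\{\psi(r_i)^2+\psi(r_i')^2\},
\]
where $r_i$ and $r_i'$ are the fitted residuals of record $i$ in the two datasets. By exchangeability, each converges in law to $\mathsf r$.

The KL divergence is the squared distance between the means divided by $2\sigma_\eta^2$. For $\tb$ this distance is uniformly bounded, and it equals the distance above with probability tending to one, uniformly in $i$. Bounded convergence gives the first claim.

For the ordinary LASSO, Fatou's lemma gives the lower bound $\chi\EE\mathsf r^2/\sigma_\eta^2$. Here $\ha=\alpha$ and $\EE\mathsf r^2=E(1-\hr/\alpha)^2$, so \eqref{eq:chiL} yields \eqref{eq:avgL}. \qed

\subsection{Proof of Corollary~\ref{cor:DT}}

Let $\sigma_\eta$ be the sensitivity bound of Theorem~\ref{thm:main}(a) divided by $\mu$. Then $E_{\rm gen}\to E+4\tau^2\chi/\mu^2$. Substituting \eqref{eq:chiL} and $\tau=k\sqrt E(1-\hr/\ha)$ gives \eqref{eq:curve}.

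Let $\theta>0$ attain the minimum defining $\aDT$. It satisfies $\rho\theta=(1-\rho)\EE(|Z|-\theta)_+$. By \eqref{eq:stein},
\[
\aDT=\rho+(1-\rho)\PP(|Z|>\theta).
\]
Use the pair $(k,\theta)$ in Section~\ref{app:exist}. Since $\alpha q^2/q_2\ge\ha>\aDT\ge m_0(\theta)$, equation \eqref{eq:omega} is solvable. Its last term is at most $\aDT$, which gives $E\le\ha\sigma_\xi^2/(\ha-\aDT)$. The preceding display gives $\hr\le\aDT<\ha$. Define $(\lambda,\tau)$ by \eqref{eq:cal} and insert these bounds in \eqref{eq:curve}. \qed

\subsection{Proof of Theorem~\ref{thm:poly}}

The construction uses the fact that the influences of boundedly many records are nearly additive. The use of stable subsets together with a noisy test follows \cite{DL,KL}.

Choose $\Delta>\tau\sqrt\chi$ and $\epsilon,\mu_0>0$ with $\mu_0^2+(2\Delta+\epsilon)^2/\sigma_\eta^2\le\mu^2$. Choose an integer $m\ge1$ with $\Phi(-m\mu_0/2)\le\delta$. Finally choose an integer $K_1\ge m+1$, put $K=4K_1$, and choose $\zeta>0$ so that
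\begin{equation}\label{eq:par}
(2m+3)\{\Delta/K_1+(3K+2)\zeta\}\le\epsilon .
\end{equation}
We may assume $n\ge K+2$.

\paragraph{The mechanism.}
For $i\in B$ let $v_i^B=\hb_B-\hb_{B\setminus i}$. Call $A$ \emph{regular} if
\[
\|v_i^B\|\le\Delta\quad\text{and}\quad\|v_i^B-v_i^{B\setminus j}\|\le\zeta
\]
for all $B\subseteq A$ with $|B^c|\le K$ and all distinct $i,j\in B$. Regularity depends only on the records in $A$ and is inherited by subsets. Passing through the intersection shows that
\begin{equation}\label{eq:vi}
\|v_i^A-v_i^{A'}\|\le K\zeta\quad\text{if $A,A'$ are regular, contain $i$, and }|A^c|+|A'^c|\le K .
\end{equation}
Let $A_0$ be a largest regular set, and let $A_i$ be a largest regular set containing $i$. Let $d_0$ and $d_i$ be the sizes of their complements. Put
\[
w_i=\min\{1,(2-d_i/K_1)_+\},\qquad z_i=w_iv_i^{A_i},\qquad F(\D)=\hb_{A_0}+\sum_{i\notin A_0}z_i .
\]
Draw an independent standard normal $Z$. Release $F(\D)+\eta$ if $d_0+Z/\mu_0\le m/2$, and release $0$ otherwise. Only sets with complement of size at most $K+2$ are examined, which proves (iii).

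\paragraph{Privacy.}
Let $\D,\D'$ differ at index $k$, and mark the quantities for $\D'$ with primes. Deleting $k$ from a regular set shows that $|d_0-d_0'|\le1$, and that $|d_i-d_i'|\le1$ for $i\ne k$. If $\max(d_0,d_0')>m+1$, both outputs are $0$ with probability at least $1-\delta$, so their total variation distance is at most $\delta$.

Otherwise let $B=(A_0\cap A_0')\setminus k$, so that $|B^c|\le2m+3$ and $\hb_B(\D)=\hb_B(\D')$. Every $i\in A_0$ has $w_i=1$. Delete the elements of $A_0\setminus B$ one at a time and use \eqref{eq:vi}. This gives
\[
\Big\|F(\D)-\hb_B-\sum_{i\notin B}z_i\Big\|\le(2m+3)K\zeta,
\]
and the same bound holds for $\D'$.

We have $\|z_k-z_k'\|\le2\Delta$. For $i\ne k$ we have $|w_i-w_i'|\le1/K_1$. If one of these weights vanishes, then $\|z_i-z_i'\|\le\Delta/K_1$. If neither does, then $A_i\setminus k$ and $A_i'\setminus k$ are regular for both datasets and have complements of size at most $2K_1$. In that case \eqref{eq:vi} gives $\|z_i-z_i'\|\le\Delta/K_1+(K+2)\zeta$.

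By \eqref{eq:par}, $\|F(\D)-F(\D')\|\le2\Delta+\epsilon$. The output is a function of the Gaussian vector $(\mu_0d_0+Z,\,(F+\eta)/\sigma_\eta)$. This vector has identity covariance, and its means under $\D$ and $\D'$ differ by at most $\mu$. This proves (i).

\paragraph{Agreement.}
It suffices to show that $[n]$ is regular w.h.p., since then $d_0=0$ and $F=\hb$. The bound $\|v_i^B\|\le\Delta$ follows from Theorem~\ref{thm:resp}.

For the second differences, let $|B^c|\le K+2$ and let $i,j\in B^c$ be distinct. The error terms below are uniform in $B,i,j$. Since $x_i$, $x_j$ and $J_B$ are independent, a Gaussian tail bound and a union bound over polynomially many choices give $x_i^\top J_Bx_j=o_{\PP}(1)$. By Theorem~\ref{thm:resp}(iii), the residual $r$ of record $i$ in the fit on $B\cup\{i\}$ satisfies
\[
r+(x_i^\top J_Bx_i)\psi(r)=y_i-x_i^\top\hb_B+o_{\PP}(1),
\]
and so does its residual in the fit on $B\cup\{i,j\}$. The left side increases in $r$ with slope at least one, so these two residuals differ by $o_{\PP}(1)$. The same holds for record $j$. Using Theorem~\ref{thm:resp}(iii) once more,
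\[
\|\hb_{B\cup\{i,j\}}-\hb_{B\cup\{i\}}-\hb_{B\cup\{j\}}+\hb_B\|=o_{\PP}(1).
\]
Hence $[n]$ is regular w.h.p., which proves (ii). \qed

\begin{thebibliography}{99}\small

\bibitem{Auddy} A. Auddy, H. Zou, K. Rahnama Rad and A. Maleki. Approximate leave-one-out cross validation for regression with $\ell_1$ regularizers. \emph{IEEE Trans. Inform. Theory}, 2024.

\bibitem{ALM} D. Azagra, E. Le Gruyer and C. Mudarra. Kirszbraun's theorem via an explicit formula. \emph{Canad. Math. Bull.}, 64, 2021.

\bibitem{BM} M. Bayati and A. Montanari. The LASSO risk for Gaussian matrices. \emph{IEEE Trans. Inform. Theory}, 58, 2012.

\bibitem{BS} P. C. Bellec and Y. Shen. Derivatives and residual distribution of regularized M-estimators with application to adaptive tuning. \emph{COLT}, 2022.

\bibitem{BMN} R. Berthier, A. Montanari and P.-M. Nguyen. State evolution for approximate message passing with non-separable functions. \emph{Information and Inference}, 9, 2020. Numbering as in arXiv:1708.03950.

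\bibitem{BCSZ} C. Borgs, J. Chayes, A. Smith and I. Zadik. Private algorithms can always be extended. arXiv:1810.12518, 2018.

\bibitem{CMS} K. Chaudhuri, C. Monteleoni and A. D. Sarwate. Differentially private empirical risk minimization. \emph{J. Mach. Learn. Res.}, 12, 2011.

\bibitem{Cui} H. Cui. Influence diagnostics in high-dimensional M-estimation: precise asymptotics. arXiv:2607.09250, 2026.

\bibitem{DN} I. Dinur and K. Nissim. Revealing information while preserving privacy. \emph{PODS}, 2003.

\bibitem{DRS} J. Dong, A. Roth and W. J. Su. Gaussian differential privacy. \emph{J. R. Stat. Soc. B}, 84, 2022.

\bibitem{DMM} D. L. Donoho, A. Maleki and A. Montanari. The noise-sensitivity phase transition in compressed sensing. \emph{IEEE Trans. Inform. Theory}, 57, 2011.

\bibitem{DM} D. L. Donoho and A. Montanari. High dimensional robust M-estimation: asymptotic variance via approximate message passing. \emph{Probab. Theory Related Fields}, 166, 2016.

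\bibitem{DL} C. Dwork and J. Lei. Differential privacy and robust statistics. \emph{STOC}, 2009.

\bibitem{DMNS} C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.

\bibitem{DTZ} C. Dwork, P. Tankala and L. Zhang. Differentially private learning beyond the classical dimensionality regime. arXiv:2411.13682, 2024.

\bibitem{EK} N. El Karoui. On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. \emph{Probab. Theory Related Fields}, 170, 2018.

\bibitem{Ghazi} B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, R. Meka and C. Zhang. On user-level private convex optimization. \emph{ICML}, 2023.

\bibitem{KL} N. Kohli and P. Laskowski. Differential privacy for black-box statistical analyses. \emph{Proc. Privacy Enhancing Technologies}, 2023.

\bibitem{Lin} H. Lin, S. Liu, A. Maleki, V. Mirrokni, C. Shang, D. P. Woodruff, H. Yang and W. Zhang. On the accuracy of approximate leave-one-out with blockwise nonsmooth regularization in high-dimensions. arXiv:2610.27502, 2026.

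\bibitem{LRSS} E. Linder, S. Raskhodnikova, A. Smith and T. Steinke. Privately evaluating untrusted black-box functions. arXiv:2503.19268, 2025.

\bibitem{Minty} G. J. Minty. On the extension of Lipschitz, Lipschitz--H\"older continuous, and monotone functions. \emph{Bull. Amer. Math. Soc.}, 76, 1970.

\bibitem{RS} S. Raskhodnikova and A. Smith. Efficient Lipschitz extensions for high-dimensional graph statistics and node private degree distributions. arXiv:1504.07912, 2015.

\bibitem{Rob} S. M. Robinson. Normal maps induced by linear transformations. \emph{Math. Oper. Res.}, 17, 1992.

\bibitem{ST} A. Sakata and H. Tanzawa. Privacy-accuracy trade-offs in high-dimensional LASSO under perturbation mechanisms. arXiv:2603.26227, 2026.

\bibitem{SB} J. W. Silverstein and Z. D. Bai. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. \emph{J. Multivariate Anal.}, 54, 1995.

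\bibitem{TS} H. Tanzawa and A. Sakata. Stabilizing private LASSO under heterogeneous covariates via anisotropic objective perturbation. arXiv:2605.01492, 2026.

\bibitem{TAH} C. Thrampoulidis, E. Abbasi and B. Hassibi. Precise error analysis of regularized M-estimators in high dimensions. \emph{IEEE Trans. Inform. Theory}, 64, 2018.

\bibitem{WLF} Y.-X. Wang, J. Lei and S. E. Fienberg. On-average KL-privacy and its equivalence to generalization for max-entropy mechanisms. \emph{Privacy in Statistical Databases}, 2016.

\end{thebibliography}

\end{document}
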